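# A Short Proof of Linear Convergence for Distributed Iterative Algorithms With Localized Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ohlson Timoudas, Zhang, Magnússon, and Fischione showed that a linearly convergent iteration remains linearly convergent when it is suitably damped and run over a network with consensus tracking. Their main theorem bounds the rate by the spectral radius of a 3×3 matrix. This article proves that theorem by a single induction, which closes under one scalar inequality. The inequality is a factored form of the characteristic equation of the matrix, so the rate is unchanged. It also yields the step-size theorems in a few lines each, without the Perron–Frobenius theorem, Gershgorin's theorem, or estimates for the roots of a cubic. One of the original companion results is extended, and two are corrected.**

***Index Terms*—Consensus tracking, distributed algorithms, fixed point iterations, linear convergence.**

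## I. Introduction

Many algorithms in optimization and learning have the form

$$x(t+1)=\Phi(x(t))=F(x(t),Dx(t)),\qquad D=\frac1n\sum_{i=1}^n D_i, \tag{1}$$

where the data operator $D_i$, for instance a local gradient, is known only to node $i$ of a network. Ohlson Timoudas et al. [1] distribute (1) by letting each node maintain an iterate and an estimate of the global data. They prove that the resulting algorithm, called INCLIC, converges linearly. The purpose of this article is to give a simpler proof with the same rate.

### A. Related Work

INCLIC extends gradient tracking, which has two standard analyses. The first, due to Qu and Li [2], bounds three errors by a matrix recursion and then estimates a spectral radius. Xin and Khan [3] carry out the latter step with a positive test vector. The second analysis, due to Nedić, Olshevsky, and Shi [4], multiplies gains around a cycle and applies a small-gain theorem. Nedić et al. [5] use it for the order of updates considered here.

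Related results include operator tracking for fixed point problems [6], a singular perturbation framework for distributing centralized algorithms [7], and exact worst-case rates for gradient tracking [8]. These have different hypotheses and conclusions from [1].

The only earlier proof we know of the theorems in [1] is the original, which follows the first analysis. Its main theorem rests on seven lemmas and the Perron–Frobenius theorem. Its step-size theorems also need a rescaled Gershgorin argument and an eighth lemma on the roots of a cubic.

The proof below borrows the product of gains from [4], [5], and the positive weights from [3]. The three error measures and the underlying one-step estimates are those of [1], which go back to [2]. They are derived here from the assumptions.

### B. Summary of Contributions

- We observe that the errors feed back on one another through a single loop, whose gain is a product of two explicit factors. One induction around this loop proves the main theorem, [1, Th. 1], with an explicit constant.
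- The step-size theorems follow by evaluating this gain at one point each. This proves [1, Th. 3] with its printed constants, and removes its hypothesis $L_x\le1$.
- Theorems 2 and 4 of [1] are false as printed in certain parameter ranges. We give counterexamples and prove corrected statements.

### C. Structure of this Article

Sections II and III give the assumptions and the algorithm. Section IV states the results, Section V applies them, and Section VI proves them. Appendix A contains the counterexamples, on which no proof depends.

### D. Notation

Local variables are row vectors. A matrix $u$ with rows $u_1,\dots,u_n$ has mean row $\bar u$, and $\mathbf 1$ is the column of $n$ ones. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The disagreement among the rows of $u$ is the seminorm

$$\|u\|_\perp=\|u-\mathbf 1\bar u\|=\min_c\|u-\mathbf 1c\|\le\|u\|. \tag{2}$$

The maps $F$, $\Phi$, and $D$ act on matrices row by row. The spectral radius is $\rho(\cdot)$, and $a_+=\max\{a,0\}$.

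## II. Problem Formulation

Let $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $D_i:\mathbb R^d\to\mathbb R^m$. The nodes seek the fixed point of the map $\Phi$ in (1), and they communicate through a mixing matrix $W\in\mathbb R^{n\times n}$.

### A. Assumptions

The assumptions are those of [1]. Each inequality is required for all values of its arguments.

*Assumption 1:* There are $x^*\in\mathbb R^d$, $r\in[0,1)$, and $\delta\ge0$ such that

$$\|\Phi(x)-x^*\|\le r\|x-x^*\|,\qquad \|\Phi(x)-x\|\le\delta\|x-x^*\|.$$

By the triangle inequality, $\delta\ge1-r>0$, and $\delta=1+r$ is always admissible.

*Assumption 2:* There are $L_x\ge0$ and $L_y>0$ such that

$$\|F(x,y)-F(z,u)\|\le L_x\|x-z\|+L_y\|y-u\|.$$

*Assumption 3:* Every $D_i$ is $L_D$-Lipschitz, where $L_D>0$. We set $\Lambda=L_yL_D$.

*Assumption 4:* The matrix $W$ is doubly stochastic, and $\|Wu\|_\perp\le\sigma\|u\|_\perp$ for some $\sigma\in[0,1)$.

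This is the mixing inequality of [1, Sec. II], applied to each column. There $\sigma$ is called the second largest eigenvalue of $W$. For the inequality to hold in general, this must be read as the second largest singular value.

The matrix $W$ preserves means and fixes every $\mathbf 1c$. Splitting $u$ into the orthogonal parts $\mathbf 1\bar u$ and $u-\mathbf 1\bar u$ therefore gives

$$\|Wu\|\le\|u\|,\qquad \|Wu-u\|\le2\|u\|_\perp. \tag{3}$$

## III. The Distributed Solution

For $\theta\in(0,1]$, let $F_\theta(x,y)=(1-\theta)x+\theta F(x,y)$. Let $D_{\rm loc}x$ be the matrix with rows $D_ix_i$. INCLIC starts from any $x(0)\in\mathbb R^{n\times d}$, sets $y(0)=D_{\rm loc}x(0)$, and iterates

$$\begin{aligned}x(t+1)&=WF_\theta(x(t),y(t)),\\ y(t+1)&=W\big(y(t)+D_{\rm loc}x(t+1)-D_{\rm loc}x(t)\big).\end{aligned} \tag{4}$$

By the triangle inequality, $F_\theta$ satisfies the assumptions with the same $x^*$, $L_D$, and $\sigma$, and with

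$$r_\theta=1-\theta(1-r),\quad \delta_\theta=\theta\delta,\quad L_{x,\theta}=1+\theta(L_x-1),\quad L_{y,\theta}=\theta L_y,\quad \Lambda_\theta=\theta\Lambda. \tag{5}$$

## IV. Main Theoretical Results

Assumptions 1–4 are in force throughout. Define

$$X(t)=\|x(t)\|_\perp,\qquad Y(t)=\|y(t)\|_\perp,\qquad Z(t)=\|x(t)-\mathbf 1x^*\|.$$

We say that (4) *has rate* $\lambda$ if there is a constant $C$, independent of $x(0)$, such that

$$Z(t)\le C\lambda^t\big(X(0)+Y(0)+Z(0)\big)\qquad\text{for all }t\ge1. \tag{6}$$

Rate $\lambda$ implies every larger rate. The system matrix of [1] is

$$\Gamma=\begin{bmatrix}\sigma L_x&\sigma L_y&0\\ 2\sigma L_D(1+\Lambda)&\sigma(1+\Lambda)&\sigma L_D\delta\\ 2\Lambda&L_y&r\end{bmatrix}.$$

We work instead with a scalar function. For $\lambda>\lambda_0:=\max\{r,\sigma L_x\}$, let

$$G(\lambda)=\sigma\,p(\lambda)\,q(\lambda),\qquad p(\lambda)=1+\frac{2\sigma\Lambda}{\lambda-\sigma L_x},\qquad q(\lambda)=1+\Lambda+\frac{\Lambda\delta}{\lambda-r}. \tag{7}$$

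The factor $p$ measures how disagreement in $y$ becomes error in the data used by the nodes. The factor $\sigma q$ measures how that error returns as disagreement in $y$. A subscript $\theta$ on $\Gamma$, $G$, $p$, or $q$ means that the constants (5) are used.

The first result is the main theorem of [1], together with a scalar description of its rate.

***Theorem 1 (No interpolation):*** If $0<\rho(\Gamma)<1$, then (4) with $\theta=1$ converges to $\mathbf 1x^*$ with rate $\rho(\Gamma)$. Moreover, whenever $\sigma>0$, the number $\rho(\Gamma)$ is the unique solution of $G(\lambda)=\lambda$ in $(\lambda_0,\infty)$.

The degenerate case $\rho(\Gamma)=0$ occurs only when $\sigma=r=0$. Then $Z(t)=0$ for $t\ge2$, and (4) has every positive rate.

*Remark 1:* In the degenerate case, the time $t=1$ has to be excluded, also in [1]. Take $n=2$, $W=\frac12\mathbf 1\mathbf 1^{\rm T}$, $F(x,y)=|y|$, $D_1x=x$, and $D_2x=-x$. Then $\Phi=0$, but $x(0)=\mathbf 1$ gives $x(1)=\mathbf 1$.

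The next two results show that a small enough $\theta$ always gives linear convergence.

***Theorem 2:*** Suppose that $\theta\in(0,1)$ satisfies

$$\begin{aligned}\sqrt\theta\,\big[2\Lambda+\sigma(L_x-1)_++2\sigma L_D\sqrt{L_y}(1+\Lambda)\big]&<1-\sigma,\\ \sqrt\theta\,\big[\sigma\Lambda+(1+\sigma)\sqrt{L_y}\big]&<1-\sigma,\\ \sqrt\theta\,\big[\sigma\delta L_D\sqrt{L_y}\big]&<1-r.\end{aligned} \tag{8}$$

Then $\rho(\Gamma_\theta)<1$, and (4) has rate $\rho(\Gamma_\theta)$.

For $L_x\ge1$, this is exactly [1, Th. 2]. The statement there has $L_x-1$ in place of $(L_x-1)_+$. For $L_x<1$, that version allows divergence (Example 1 in Appendix A).

***Theorem 3:*** Suppose that

$$0<\theta\le\min\left\{1,\frac{(1-\sigma)^2}{2\Lambda+2(1-\sigma)A}\right\},\qquad A=1-r+\sigma\left(4\Lambda+|1-L_x|+\frac{5\Lambda\delta}{2(1-r)}\right). \tag{9}$$

Then $\rho(\Gamma_\theta)\le1-\theta(1-r)/2$, and (4) has rate $1-\theta(1-r)/2$.

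For $L_x\le1$, this is exactly [1, Th. 3]. The last result concerns proximal versions of (1).

***Theorem 4:*** Suppose that $\Phi$ is $r$-Lipschitz and that $P:\mathbb R^d\to\mathbb R^d$ is nonexpansive. Take $\delta\ge1+r$. Then Theorems 1–3 hold for $P\circ F$ with the same constants, where $x^*$ is now the fixed point of $P\circ\Phi$.

The condition on $\delta$ is absent from [1, Th. 4], but it cannot be omitted (Example 2 in Appendix A).

## V. Application to Distributed Optimization

Consider minimizing $\frac1n\sum_if_i+g$, where each $f_i$ is $L$-smooth, their average is $\mu$-strongly convex, and $g$ is proper, closed, and convex. Let $\kappa=L/\mu$ and $\eta=2/(\mu+L)$. Proximal gradient descent corresponds to $F(x,y)=x-\eta y$, $D_i=\nabla f_i$, and $P=\operatorname{prox}_{\eta g}$.

The gradient step is a contraction with $r=(\kappa-1)/(\kappa+1)$, and we may take $L_x=1$ and $\Lambda=\delta=1+r\le2$. Thus $A\le1+\sigma(8+5(\kappa+1))$. Since $\sigma(1-\sigma)\le1/4$, the denominator in (9) is at most $10+\frac52(\kappa+1)\le8(\kappa+1)$. Theorems 3 and 4 give the rate

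$$1-\frac{(1-\sigma)^2}{8(\kappa+1)^2}\qquad\text{for}\qquad\theta=\frac{(1-\sigma)^2}{8(\kappa+1)}.$$

This is the conclusion of [1, Sec. V-A], with 8 in place of 14.

## VI. Proof of the Main Theorems

For $\sigma>0$ and $\lambda>\lambda_0$, write $p=p(\lambda)$ and define the positive weights

$$\alpha=\frac{\sigma L_y}{\lambda-\sigma L_x},\qquad \gamma=\frac{L_y\,p}{\lambda-r}.$$

These definitions and (7) give $p=1+2L_D\alpha$ and

$$\sigma(L_x\alpha+L_y)=\lambda\alpha,\qquad \sigma\big((1+\Lambda)p+L_D\delta\gamma\big)=G(\lambda),\qquad L_yp+r\gamma=\lambda\gamma. \tag{10}$$

All four theorems rest on the following lemma, which is proved in Section VI-E.

***Lemma 1:*** Let $\theta=1$.

(a) If $\sigma>0$, $\lambda>\lambda_0$, and $G(\lambda)\le\lambda$, then

$$V(t)=\max\{X(t)/\alpha,\ Y(t),\ Z(t)/\gamma\}$$

satisfies $V(t+1)\le\lambda V(t)$ for all $t\ge0$. Hence (6) holds with $C=\max\{\gamma/\alpha,\gamma,1\}$.

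(b) If $\sigma=0$, then $Z(1)\le rZ(0)+L_yY(0)+2\Lambda X(0)$, and $Z(t+1)\le rZ(t)$ for all $t\ge1$.

### A. Proof of Theorem 1

If $\sigma=0$, then $\rho(\Gamma)=r$, and the claims follow from Lemma 1(b).

If $\sigma>0$, then $G$ decreases continuously from $+\infty$ to $\sigma$ on $(\lambda_0,\infty)$. It therefore has a unique fixed point $\lambda>\lambda_0\ge0$, and (4) has rate $\lambda$ by Lemma 1(a).

At this $\lambda$, the three identities (10) say that $\Gamma v=\lambda v$ for $v=(\alpha,1,\gamma)^{\rm T}$. So $\lambda\le\rho(\Gamma)$, which proves the asserted rate. Since $\Gamma$ is nonnegative and $v$ is positive, $\lambda$ is also the operator norm of $\Gamma$ for the norm $\max_j|u_j|/v_j$. Hence $\lambda=\rho(\Gamma)$. □

### B. Proof of Theorem 2

We apply Theorem 1 to $F_\theta$. If $\sigma=0$, then $\rho(\Gamma_\theta)=r_\theta\in(0,1)$. Otherwise, it suffices to show that $1$ is in the domain of the decreasing function $G_\theta$ and that $G_\theta(1)<1$.

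Put $s=\sqrt{\theta L_y}$, so that $\Lambda_\theta=L_Ds^2$, and put $B=s+\sigma(1+\Lambda_\theta)$. Because $\theta\le\sqrt\theta\le1$, the three conditions (8) imply, in order,

$$2L_DsB<1-\sigma L_{x,\theta},\qquad B+\sigma s<1,\qquad \sigma\delta_\theta L_Ds<1-r_\theta.$$

The first and third show that $1$ is in the domain, that $p_\theta(1)\le1+\sigma s/B$, and that $\sigma q_\theta(1)\le B$. Therefore $G_\theta(1)\le B+\sigma s<1$. □

### C. Proof of Theorem 3

Let $\lambda=1-\theta(1-r)/2$. By Theorem 1 for $F_\theta$, it suffices to show that $\rho(\Gamma_\theta)\le\lambda$. If $\sigma=0$, this holds because $r_\theta<\lambda$. Otherwise, we show that $G_\theta(\lambda)\le\lambda$.

Put $h=1-\sigma-\theta A$. Condition (9) gives $2\theta\Lambda+2(1-\sigma)\theta A\le(1-\sigma)^2$, so that $0<h\le1-\sigma$ and $2\theta\Lambda\le h^2$. The point $\lambda$ is in the domain of $G_\theta$, because

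$$\lambda-\sigma L_{x,\theta}\ge h,\qquad \lambda-r_\theta=\theta(1-r)/2.$$

These relations also give

$$p_\theta(\lambda)\le1+\sigma h\le\frac54,\qquad q_\theta(\lambda)-1=\theta\left(\Lambda+\frac{2\Lambda\delta}{1-r}\right).$$

Writing $G_\theta=\sigma p_\theta+\sigma p_\theta(q_\theta-1)$, we obtain

$$G_\theta(\lambda)\le\sigma+h+\theta\sigma\left(\frac{5\Lambda}4+\frac{5\Lambda\delta}{2(1-r)}\right)\le\sigma+h+\theta\big(A-(1-r)\big)=1-\theta(1-r)\le\lambda.\qquad\square$$

### D. Proof of Theorem 4

The map $P\circ\Phi$ is $r$-Lipschitz, so it has a unique fixed point by Banach's theorem. At that point it satisfies Assumption 1 with $r$ and any $\delta\ge1+r$. Composition with $P$ preserves Assumption 2, and Assumptions 3 and 4 are unchanged. □

### E. Proof of Lemma 1

We omit the argument $t$ and mark time $t+1$ by a superscript $+$. Let $\xi=F(x,y)$, so that $x^+=W\xi$.

Since $W$ preserves means, (4) conserves $\bar y-\frac1n\sum_iD_ix_i$, which is initially zero. Row $k$ of $\mathbf 1\bar y-Dx$ is therefore $\frac1n\sum_i(D_ix_i-D_ix_k)$. By convexity of the squared norm,

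$$\|\mathbf 1\bar y-Dx\|^2\le\frac{L_D^2}n\sum_{i,k}\|x_i-x_k\|^2=2L_D^2X^2.$$

The deviation from an update with exact data thus satisfies

$$e:=\|\xi-\Phi(x)\|\le L_y\|y-Dx\|\le L_y(Y+2L_DX), \tag{11}$$

and (3) and Assumption 1 give

$$Z^+\le\|\xi-\mathbf 1x^*\|\le rZ+e. \tag{12}$$

If $\sigma=0$, then $X=Y=0$ for $t\ge1$, and (b) follows.

For (a), we have $X\le\alpha V$, $Y\le V$, and $Z\le\gamma V$, so (11) gives $e\le L_ypV$. By (12) and (10),

$$Z^+\le(r\gamma+L_yp)V=\lambda\gamma V.$$

Use Assumption 4 and take $c=F(\bar x,\bar y)$ in (2). Assumption 2 and (10) then give

$$X^+\le\sigma\|F(x,y)-\mathbf 1F(\bar x,\bar y)\|\le\sigma(L_x\alpha+L_y)V=\lambda\alpha V.$$

Finally, by (3) and Assumption 1, the increment

$$x^+-x=(Wx-x)+W(\Phi(x)-x)+W(\xi-\Phi(x))$$

has norm at most $2X+\delta Z+e$. Hence, by (4), (2), and (10),

$$Y^+\le\sigma\big(Y+L_D\|x^+-x\|\big)\le\sigma\big(p+L_D\delta\gamma+\Lambda p\big)V=G(\lambda)V\le\lambda V.$$

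So $V^+\le\lambda V$. By induction $Z(t)\le\gamma\lambda^tV(0)$, which gives (6) with the stated $C$. □

## VII. Conclusion

The scalar inequality $G(\lambda)\le\lambda$ makes a weighted maximum of the three errors of INCLIC contract by $\lambda$ at every step. Its smallest solution is the spectral rate of [1], and the step-size rules follow by testing it at $1$ and at $1-\theta(1-r)/2$.

## Appendix A

In both examples $d=m=1$. We use the matrices

$$W_c=\frac12\begin{bmatrix}1+c&1-c\\1-c&1+c\end{bmatrix},$$

which have eigenvalues $1$ and $c$.

*Example 1 (Theorem 2 fails without the positive part):* Let $\sigma=0.99$ and $W=W_\sigma\otimes W_{-\sigma}$. This matrix is symmetric and doubly stochastic, with positive entries and eigenvalues $1,\sigma,-\sigma^2,-\sigma$. Let $F(x,y)=y/100$ and $D_ix=-5x$. The assumptions hold with

$$x^*=0,\quad r=0.05,\quad \delta=1.05,\quad L_x=L_y=0.01,\quad L_D=5.$$

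With $L_x-1$ in place of $(L_x-1)_+$, the brackets in (8) equal $0.1594$, $0.2485$, and $0.51975$. Thus $\theta=0.04^2$ satisfies the conditions of [1, Th. 2].

Start at $x(0)=w\ne0$, where $Ww=-\sigma w$. Then $x(t)=(-1)^ta_tw$ and $y(t)=(-1)^tb_tw$, with $(a_0,b_0)=(1,-5)$ and

$$a_{t+1}=\sigma\big((1-\theta)a_t+\theta b_t/100\big),\qquad b_{t+1}=\sigma(b_t+5a_t+5a_{t+1}).$$

We have $a_1>0$ and $b_1=5\sigma a_1>0$. The recursion is linear with nonnegative coefficients, and it maps $(1,900)$ to a vector that is componentwise at least $1.001\cdot(1,900)$. Hence $a_t\to\infty$.

*Example 2 (Theorem 4 fails without the condition on $\delta$):* Let $W=W_{1/2}$, $D_1x=x$, $D_2x=-x$, and

$$F(x,y)=0.95x+0.1\operatorname{sign}(x)\min\{|x|,|y|\}.$$

Then $\Phi(x)=0.95x$, and the assumptions hold with

$$r=0.95,\quad \delta=0.05,\quad L_x=1.05,\quad L_y=0.1,\quad L_D=1,\quad \sigma=0.5.$$

Since $G(1)=0.6\,(1+0.1/0.475)<1$, we have $\rho(\Gamma)<1$.

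Take $P(x)=-x$, and run (4) for $P\circ F$ with $\theta=1$ and $x(0)=\mathbf 1$. Then $x(t)=(-1)^ta_t(1,1)^{\rm T}$ and $y(t)=(-1)^tb_t(1,-1)^{\rm T}$, with $a_0=b_0=1$. Whenever $0<a_t/2\le b_t\le a_t$, we have

$$a_{t+1}=0.95a_t+0.1b_t\ge a_t,\qquad b_{t+1}=\tfrac12(a_{t+1}+a_t-b_t)\in[a_{t+1}/2,\ a_{t+1}].$$

By induction $a_t\ge1$ for all $t$, so the iterates do not approach the fixed point $0$ of $P\circ\Phi$.
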